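# Aggregating Ranked Judgments with Optimal Distortion and Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a binary ground truth from independent experts whose accuracies are known only ordinally. For totally ranked experts, Halpern et al. (AAAI 2021) identified the rule that minimizes the distortion of the likelihood. We extend their theorem to every partial order and to a one-parameter family of distortion objectives. For orders of bounded width, we show that the resulting rules are also optimal for the probability of error, up to subexponential factors and among all randomized rules. For rankings we determine the optimal rates exactly. In particular, when accuracies are at most $1-\epsilon$, a new linear-time rule attains an explicit fraction $\xi(\epsilon)$ of the error exponent achievable with known accuracies, and no rule attains more. The rule of Halpern et al. attains no positive fraction.

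## 1 Introduction

Suppose that $n$ experts independently guess an unknown bit $G$, and that expert $i$ is right with probability $p_i\in[1/2,1-\epsilon]$. An aggregator who knows $\boldsymbol p$ should return the maximum likelihood estimate. Write $\operatorname{opt}(\boldsymbol p)$ for the probability that this estimate is wrong.

Halpern, Kehne, Peters, Procaccia, Shah, and Skowron [6] consider an aggregator who knows only that $p_1\ge\dots\ge p_n$. They define the *distortion* of an estimate as the largest possible ratio between the likelihood of the opposite estimate and its own. Their main result [6, Theorem 1] is that distortion is minimized by a linear-time rule $f_{\rm dist}$, which picks the bit with the largest lead in some prefix of the ranking.

This theorem needs a complete ranking, and its authors leave partial orders open. It also says little about how often the answer is wrong. The worst-case distortion of $f_{\rm dist}$ is $r^{\lfloor n/3\rfloor}$, where $r=(1-\epsilon)/\epsilon$ [6, Lemma 1 and proof of Theorem 4]. Summing over judgment profiles bounds its error only by $r^{\lfloor n/3\rfloor}\operatorname{opt}(\boldsymbol p)$. We therefore ask:

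> *How close to the error of a fully informed aggregator can we come using ordinal information alone, and which rule gets there?*

### 1.1 Our Contribution

For $\gamma\in[0,1]$ we define an objective called $\gamma$-distortion, which is ordinary distortion at $\gamma=1$. We also consider $D_\gamma(f)$, the worst-case ratio between the error of a rule $f$ and $\operatorname{opt}(\boldsymbol p)^\gamma$. Let $\theta=\frac12\ln r$.

1. *Every partial order.* We characterize the rule $f_\gamma$ that minimizes $\gamma$-distortion, and compute it in polynomial time (Theorem 1). The main theorem of [6] is the case of a ranking and $\gamma=1$.

2. *Optimal error.* For orders of width $o(n/\log^2n)$, the same rule minimizes $D_\gamma$ up to a factor $e^{o(n)}$ (Theorem 2). For rankings we find the exact exponential rate of the optimum for every $\gamma$ (Theorem 3). At $\gamma=1$, this replaces the bound $r^{\lfloor n/3\rfloor}$ by the tight value $\cosh(\theta/3)^{n+o(n)}$. For $\epsilon=0.1$, the base drops from about $2.08$ to about $1.07$.

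3. *A sharp threshold.* Let $\xi\in(0,1)$ solve
$$\cosh(\xi\theta)=\cosh(\theta)^{\xi(1-\xi)}.$$
On rankings, $f_\xi$ errs with probability at most $\operatorname{opt}(\boldsymbol p)^{\xi-o(1)}$ whenever $\ln(1/\operatorname{opt}(\boldsymbol p))=\omega(\log^2n)$. No rule achieves a larger constant than $\xi$ (Theorem 4). For $\epsilon=0.1$ we have $\xi\approx0.469$.

Section 3 proves the first result and Section 4 the other two. Section 5 finds the smaller threshold for two separate rankings, a setting proposed in [6]. It also shows that none of the three worst-case optimal rules of [6] reaches $\xi$.

### 1.2 Related Work

The closest work is [6], whose model we adopt. With known accuracies, the optimal rule is the weighted majority of Nitzan and Paroush [8]. Berend and Kontorovich [2] bound its error, and Gao, Lu, and Zhou [5] find exact exponents in crowdsourcing. Where these papers treat unknown accuracies, they use further data to estimate them. Our aggregator sees one bit per expert.

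The criterion $D_\gamma$ is an instance of the *competitive minimax* criterion of Feder and Merhav [4]. They propose seeking the largest achievable fraction of the optimal exponent, and they show that a weighted generalized likelihood ratio test is asymptotically optimal under regularity conditions. Our $f_\gamma$ is such a test, and Lemma 2 adapts their scheme to a parameter space whose dimension grows with $n$.

We also use two classical tools. Theorem 1 rests on the fact that isotonic regression solves separable convex problems [1], and Lemma 3 is a standard tilting argument [9]. The main new content is the determination of the rates and thresholds in Theorems 3–5.

## 2 Model

Fix $\epsilon\in(0,1/2)$ and let $n\ge2$. Constants in $O(\cdot)$ may depend on $\epsilon$. Given $G\in\{0,1\}$, the judgments $\boldsymbol X=(X_1,\dots,X_n)$ are independent with $\Pr[X_i=G]=p_i$. We write $\mathcal L[\boldsymbol X;y,\boldsymbol p]$ for the probability of $\boldsymbol X$ when $G=y$.

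We are given a partial order $\succeq$ on $[n]$. A vector $\boldsymbol v$ is *monotone* if $v_i\ge v_j$ whenever $i\succeq j$. The set $\mathcal P$ of feasible accuracy profiles consists of the monotone vectors in $[1/2,1-\epsilon]^n$. A *ranking* is the order $1\succeq\dots\succeq n$.

The *width* $w$ is the size of a largest antichain. A *top set* is a set of experts whose indicator vector is monotone. A top set is determined by its minimal elements, so there are at most $(n+1)^w$ top sets.

It is convenient to change coordinates. Let
$$x_i=2X_i-1,\qquad a_i=\tfrac12\ln\frac{p_i}{1-p_i},\qquad \ell(z)=\ln\cosh z,\qquad \Phi(\boldsymbol a)=\sum_i\ell(a_i).$$
Then $\mathcal P$ corresponds to the set $\mathcal A$ of monotone vectors in $[0,\theta]^n$, and
$$\mathcal L[\boldsymbol X;1,\boldsymbol p]=2^{-n}e^{\langle\boldsymbol a,\boldsymbol x\rangle-\Phi(\boldsymbol a)},\qquad \mathcal L[\boldsymbol X;0,\boldsymbol p]=2^{-n}e^{-\langle\boldsymbol a,\boldsymbol x\rangle-\Phi(\boldsymbol a)}.\tag{1}$$

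A rule $f$ maps $\boldsymbol X$ to a bit, possibly at random. Ties are broken by a fair coin. We define
$$\operatorname{err}(f,\boldsymbol p)=\tfrac12\sum_{y\in\{0,1\}}\Pr[f(\boldsymbol X)\ne y\mid G=y],\qquad \operatorname{opt}(\boldsymbol p)=\min_f\operatorname{err}(f,\boldsymbol p).$$
For $\gamma\in[0,1]$, our two objectives are
$$\operatorname{dist}_\gamma(y;\boldsymbol X)=\max_{\boldsymbol p\in\mathcal P}\frac{\mathcal L[\boldsymbol X;1-y,\boldsymbol p]^{2-\gamma}}{\mathcal L[\boldsymbol X;y,\boldsymbol p]^{\gamma}},\qquad D_\gamma(f)=\max_{\boldsymbol p\in\mathcal P}\frac{\operatorname{err}(f,\boldsymbol p)}{\operatorname{opt}(\boldsymbol p)^\gamma}.$$
The rule $f_\gamma$ returns the $y$ that minimizes the *$\gamma$-distortion* $\operatorname{dist}_\gamma(y;\boldsymbol X)$. Let $D^*_\gamma=\inf_fD_\gamma(f)$, where $f$ may depend on $\epsilon$, $\gamma$, and the order. Throughout, $c=1-\gamma$.

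## 3 Distortion-Optimal Aggregation Rules

Define
$$t_{\boldsymbol a}(\boldsymbol x)=\langle\boldsymbol a,\boldsymbol x\rangle-c\,\Phi(\boldsymbol a),\qquad T(\boldsymbol x)=\max_{\boldsymbol a\in\mathcal A}t_{\boldsymbol a}(\boldsymbol x),\qquad \psi(u)=\max_{0\le z\le\theta}\bigl(zu-c\,\ell(z)\bigr).$$
The last maximum is attained at a point $\sigma(u)$ that is nondecreasing in $u$. For $c>0$, we clip $u/c$ to $[0,\tanh\theta]$ and apply $\operatorname{artanh}$. For $c=0$, we take $\sigma(u)=\theta\cdot\mathbb 1[u>0]$.

The *isotonic regression* of a vector is the monotone vector nearest to it in Euclidean distance. It can be computed in polynomial time for any partial order [7], and in linear time for a ranking [3]. We count elementary real operations at unit cost.

**Definition 1.** Let $\boldsymbol\mu$ be the isotonic regression of $(2y-1)\boldsymbol x$. The *$\gamma$-strength* of the estimate $y$ is $s^\gamma_{\boldsymbol X}(y)=\sum_i\psi(\mu_i)$.

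**Theorem 1.** *For every partial order, $\gamma\in[0,1]$, $\boldsymbol X$, and $y$,*
$$\operatorname{dist}_\gamma(y;\boldsymbol X)=4^{-cn}\exp\bigl(2s^\gamma_{\boldsymbol X}(1-y)\bigr).$$
*Hence $f_\gamma$ returns the estimate of greater $\gamma$-strength. It runs in polynomial time, and in linear time for a ranking. Moreover,*
$$s^1_{\boldsymbol X}(y)=\theta\max_{U\text{ top set}}\ \sum_{i\in U}\bigl(\mathbb 1[X_i=y]-\mathbb 1[X_i\ne y]\bigr),$$
*so $f_1$ does not depend on $\epsilon$.*

*Proof.* By (1), $\operatorname{dist}_\gamma(0;\boldsymbol X)=4^{-cn}e^{2T(\boldsymbol x)}$ and $\operatorname{dist}_\gamma(1;\boldsymbol X)=4^{-cn}e^{2T(-\boldsymbol x)}$. It suffices to show that $T(\boldsymbol x)=\sum_i\psi(\mu_i)$, where $\boldsymbol\mu$ is the isotonic regression of $\boldsymbol x$.

The vector $\boldsymbol\mu$ stays monotone if we add a positive multiple of a monotone vector $\boldsymbol v$. By optimality of $\boldsymbol\mu$,
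$$\langle\boldsymbol v,\boldsymbol x\rangle\le\langle\boldsymbol v,\boldsymbol\mu\rangle\quad\text{for all monotone }\boldsymbol v.\tag{2}$$
This gives $T(\boldsymbol x)\le\sum_i\psi(\mu_i)$.

The vector $\boldsymbol\mu$ also stays monotone if we shift one of its level sets slightly up or down. Hence $\boldsymbol x-\boldsymbol\mu$ sums to zero on each level set, and in particular $|\mu_i|\le1$. So if $h:\mathbb R\to[0,\theta]$ is nondecreasing and $b_i=h(\mu_i)$, then $\boldsymbol b\in\mathcal A$ and
$$t_{\boldsymbol b}(\boldsymbol x)=\sum_i\bigl(b_i\mu_i-c\,\ell(b_i)\bigr).\tag{3}$$
Taking $h=\sigma$ gives $T(\boldsymbol x)\ge\sum_i\psi(\mu_i)$. When $\gamma=1$, this maximizer is $\theta$ times the indicator of a top set, which proves the last claim. □

The top sets of a ranking are its prefixes, so in that case $f_1=f_{\rm dist}$. For $\gamma<1$, a lead counts for less when it accumulates slowly.

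**Example 1.** Take a ranking, $\epsilon=0.1$, and $\boldsymbol X=1100100100100100$. For $y=1$, the regression is $(1,1)$ followed by negative entries. For $y=0$, it equals $1/4$ everywhere. The largest leads are $2$ and $4$, so $f_{\rm dist}$ returns $0$. The $\xi$-strengths are $2\psi(1)\approx1.65$ and $16\psi(1/4)\approx0.98$, so $f_\xi$ returns $1$.

## 4 Optimal Error Probabilities

In this section, $\mathbb E$ without a subscript denotes expectation over a uniformly random $\boldsymbol x\in\{-1,1\}^n$.

### 4.1 From Distortion to Error

We first estimate the benchmark.

**Lemma 1.** *For all $\boldsymbol p\in\mathcal P$, we have $\dfrac{e^{-\theta}}{2(n+1)}\,e^{-\Phi(\boldsymbol a)}\le\operatorname{opt}(\boldsymbol p)\le e^{-\Phi(\boldsymbol a)}$.*

*Proof.* By (1),
$$\operatorname{opt}(\boldsymbol p)=\tfrac12\sum_{\boldsymbol X}\min_y\mathcal L[\boldsymbol X;y,\boldsymbol p]=\tfrac12e^{-\Phi(\boldsymbol a)}\,\mathbb E\,e^{-|\langle\boldsymbol a,\boldsymbol x\rangle|},$$
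which gives the upper bound. Now flip the coordinates of $\boldsymbol x$ one at a time, in a fixed order, until reaching $-\boldsymbol x$. Each flip changes the inner product with $\boldsymbol a$ by at most $2\theta$, so one of the $n+1$ vectors visited has inner product in $[-\theta,\theta]$. Each of these vectors is uniformly distributed, so $\Pr[|\langle\boldsymbol a,\boldsymbol x\rangle|\le\theta]\ge1/(n+1)$. □

The next quantity measures how easily truth $1$ under $\boldsymbol a$ is confused with truth $0$ under $\boldsymbol b$:
$$V(\boldsymbol a,\boldsymbol b)=\mathbb E\min\bigl\{e^{t_{\boldsymbol a}(\boldsymbol x)},e^{t_{\boldsymbol b}(-\boldsymbol x)}\bigr\},\qquad V^*=\max_{\boldsymbol a,\boldsymbol b\in\mathcal A}V(\boldsymbol a,\boldsymbol b).$$
Note that $V^*\ge V(\boldsymbol 0,\boldsymbol 0)=1$.

**Lemma 2.** *For every partial order, $D_\gamma^*\ge V^*/2$. Conversely, for all $\boldsymbol p\in\mathcal P$,*
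$$\operatorname{err}(f_\gamma,\boldsymbol p)\le V^*\operatorname{opt}(\boldsymbol p)^\gamma\cdot\exp\Bigl(O\bigl(w\log^2n+\log n\sqrt{w\ln(1/\operatorname{opt}(\boldsymbol p))}\bigr)\Bigr).$$
*For $\gamma=1$, the last factor can be replaced by $2e^\theta(n+1)^{w+1}$.*

*Proof.* Let $q(\boldsymbol x)$ be the probability that a rule $f$ returns $1$, and let $g(\boldsymbol x)=(1-q(\boldsymbol x)+q(-\boldsymbol x))/2$. By (1),
$$W(\boldsymbol a):=e^{\gamma\Phi(\boldsymbol a)}\operatorname{err}(f,\boldsymbol p)=\mathbb E\bigl[g(\boldsymbol x)e^{t_{\boldsymbol a}(\boldsymbol x)}\bigr].$$
Since $g(\boldsymbol x)+g(-\boldsymbol x)=1$, we have $W(\boldsymbol a)+W(\boldsymbol b)\ge V(\boldsymbol a,\boldsymbol b)$. Lemma 1 gives
$$W(\boldsymbol a)\le\operatorname{err}(f,\boldsymbol p)/\operatorname{opt}(\boldsymbol p)^\gamma\le2e^\theta(n+1)W(\boldsymbol a).\tag{4}$$
The first claim follows.

Now let $f=f_\gamma$. Then $g(\boldsymbol x)=0$ unless $T(-\boldsymbol x)\ge T(\boldsymbol x)$, in which case also $T(-\boldsymbol x)\ge t_{\boldsymbol a}(\boldsymbol x)$. If $\gamma=1$, then $T(-\boldsymbol x)=t_{\boldsymbol b}(-\boldsymbol x)$ for some $\boldsymbol b$ that is $\theta$ times the indicator of a top set. Summing over these $\boldsymbol b$ gives $W(\boldsymbol a)\le(n+1)^wV^*$, and (4) yields the last claim.

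For general $\gamma$ we discretize. Fix $\delta\in(0,1/2]$ and let $J=\lceil(\ln n)/\delta\rceil$. Let $\mathcal B$ be the set of monotone vectors with entries in
$$\{0\}\cup\{\theta(1-\delta)^j:0\le j\le J\}.$$
Each such vector is determined by $J+1$ top sets, so $\ln|\mathcal B|=O(w\log^2n/\delta)$. We claim that
$$\max_{\boldsymbol b\in\mathcal B}t_{\boldsymbol b}(\boldsymbol x)\ge(1-\delta)T(\boldsymbol x)-\theta\quad\text{for all }\boldsymbol x.\tag{5}$$

To see this, round each $\sigma(\mu_i)$ down to an allowed value $b_i$, and apply (3). If $b_i>0$, then $(1-\delta)\sigma(\mu_i)\le b_i\le\sigma(\mu_i)$. The function $z\mapsto z\mu_i-c\ell(z)$ is concave and vanishes at $0$, so the $i$-th term of (3) is at least $(1-\delta)\psi(\mu_i)$. If $b_i=0$, then the term is zero and $0\le\psi(\mu_i)\le\sigma(\mu_i)\le\theta/n$. Summing proves (5).

Let $M=4\Phi(\boldsymbol a)$, and split the expectation defining $W(\boldsymbol a)$ into two parts. Since $\ell(2z)\le4\ell(z)$, the vectors with $t_{\boldsymbol a}(\boldsymbol x)>M$ contribute at most $e^{-M}\mathbb E\,e^{2\langle\boldsymbol a,\boldsymbol x\rangle}\le1$. If $t_{\boldsymbol a}(\boldsymbol x)\le M$ and $g(\boldsymbol x)>0$, then (5) provides $\boldsymbol b\in\mathcal B$ with
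$$t_{\boldsymbol b}(-\boldsymbol x)\ge(1-\delta)t_{\boldsymbol a}(\boldsymbol x)-\theta\ge t_{\boldsymbol a}(\boldsymbol x)-\delta M-\theta.$$
Summing over $\mathcal B$, we obtain
$$W(\boldsymbol a)\le1+|\mathcal B|e^{\delta M+\theta}V^*\le V^*\exp\bigl(O(w\log^2n/\delta+\delta\Phi(\boldsymbol a))\bigr).$$
Choose $\delta=\min\{1/2,\sqrt{w/\Phi(\boldsymbol a)}\,\ln n\}$. The bound follows from (4) and $\Phi(\boldsymbol a)\le\ln(1/\operatorname{opt}(\boldsymbol p))$. □

By Lemma 1, $\ln(1/\operatorname{opt}(\boldsymbol p))=O(n)$. The two halves of Lemma 2 therefore combine as follows.

**Theorem 2.** *For every partial order of width $w$ and every $\gamma\in[0,1]$,*
$$D_\gamma(f_\gamma)\le D^*_\gamma\cdot\exp\bigl(O(w\log^2n+\sqrt{wn}\log n)\bigr).$$
*Moreover, $D_1(f_1)\le4e^\theta(n+1)^{w+1}D_1^*$.*

### 4.2 The Exact Rate for Rankings

It remains to compute $V^*$. For $u,v\in[0,\theta]$ and $\lambda\in[0,1]$, let
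$$H_\lambda(u,v)=\ell\bigl(\lambda u-(1-\lambda)v\bigr)-c\lambda\ell(u)-c(1-\lambda)\ell(v).$$
This function is convex in $\lambda$, and $|H_\lambda(u,v)|\le\theta$.

**Lemma 3.** *For all $\boldsymbol a,\boldsymbol b\in\mathcal A$, we have $-2\theta\sqrt n\le\ln V(\boldsymbol a,\boldsymbol b)-\min_\lambda\sum_iH_\lambda(a_i,b_i)\le0$.*

*Proof.* By independence,
$$Z(\lambda):=\mathbb E\,e^{\lambda t_{\boldsymbol a}(\boldsymbol x)+(1-\lambda)t_{\boldsymbol b}(-\boldsymbol x)}=\exp\sum_iH_\lambda(a_i,b_i).$$
A minimum is at most a weighted geometric mean, so $V(\boldsymbol a,\boldsymbol b)\le Z(\lambda)$ for every $\lambda$.

Now let $\lambda$ minimize $Z$ on $[0,1]$, and let $Q$ be the product distribution proportional to the integrand. Put $\Delta=t_{\boldsymbol a}(\boldsymbol x)-t_{\boldsymbol b}(-\boldsymbol x)$, with positive and negative parts $\Delta_+$ and $\Delta_-$. Then
$$V(\boldsymbol a,\boldsymbol b)=Z(\lambda)\,\mathbb E_Q\,e^{-\lambda\Delta_+-(1-\lambda)\Delta_-}.$$
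The mean $d=\mathbb E_Q\Delta=(\ln Z)'(\lambda)$ satisfies $d\le0$ if $\lambda>0$, and $d\ge0$ if $\lambda<1$. Therefore $\lambda\Delta_++(1-\lambda)\Delta_-\le|\Delta-d|$. Also $\operatorname{Var}_Q\Delta\le\sum_i(a_i+b_i)^2\le4\theta^2n$. Jensen's inequality gives $V(\boldsymbol a,\boldsymbol b)\ge Z(\lambda)e^{-2\theta\sqrt n}$. □

We show that for a ranking, the hardest pairs of profiles have a simple form: $\boldsymbol a$ is constant on a prefix and zero afterwards, and $\boldsymbol b$ is constant. Define
$$R(\gamma)=\max_{u,v\in[0,\theta]}\ \min_{\lambda\in[0,1]}\ \max\{H_\lambda(u,v),H_\lambda(0,v)\}.$$
Taking $u=v=0$ shows that $R(\gamma)\ge0$.

**Theorem 3.** *For a ranking and every $\gamma\in[0,1]$,*
$$nR(\gamma)-O(\sqrt n)\le\ln V^*\le nR(\gamma).$$
*Consequently, both $D^*_\gamma$ and $D_\gamma(f_\gamma)$ equal $\exp\bigl(nR(\gamma)+O(\sqrt n\log n)\bigr)$. Moreover, $R(1)=\ln\cosh(\theta/3)$.*

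*Proof.* Write $R=R(\gamma)$. For the upper bound, fix $\boldsymbol a,\boldsymbol b\in\mathcal A$. By Lemma 3, it suffices to find a single $\lambda$ with $H_\lambda(a_i,b_i)\le R$ for all $i$.

Define $H^+_\lambda(u,v)$ like $H_\lambda(u,v)$, but with $\lambda u-(1-\lambda)v$ replaced by its positive part. Then
$$H_\lambda(u,v)=\max\{H^+_\lambda(u,v),H^+_{1-\lambda}(v,u)\}.\tag{6}$$
The function $H^+_\lambda(u,v)$ is continuous and convex in $\lambda$, and $H_0^+(u,v)\le0\le R$. So the set of $\lambda\in[0,1]$ with $H^+_\lambda(u,v)\le R$ is an interval $[0,m(u,v)]$. Since $H^+_\lambda(u,v)$ is nonincreasing in $v$, the endpoint $m(u,v)$ is nondecreasing in $v$.

For all $u,v$, the definition of $R$ provides a $\lambda$ with $H_\lambda(u,v)\le R$ and $H_\lambda(0,v)\le R$. By (6), this gives
$$m(u,v)+m(v,0)\ge1.$$
We now use the ranking. If $i\le j$, then $b_i\ge b_j$, so
$$m(a_i,b_i)+m(b_j,a_j)\ge m(a_i,b_j)+m(b_j,0)\ge1.$$
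If $i>j$, then $a_j\ge a_i$, so
$$m(a_i,b_i)+m(b_j,a_j)\ge m(a_i,0)+m(b_j,a_i)\ge1.$$
Thus $\lambda=\min_im(a_i,b_i)$ also satisfies $1-\lambda\le m(b_j,a_j)$ for all $j$. By (6), it has the required property.

For the lower bound, let $(u,v)$ attain the maximum defining $R$. The function $\alpha H_\lambda(u,v)+(1-\alpha)H_\lambda(0,v)$ is continuous on $[0,1]^2$, affine in $\alpha$, and convex in $\lambda$. By the minimax theorem, some $\alpha\in[0,1]$ makes it at least $R$ for every $\lambda$. Let $\boldsymbol a$ consist of $\lfloor\alpha n\rfloor$ entries equal to $u$ followed by zeros, and let $\boldsymbol b=(v,\dots,v)$. Then $\sum_iH_\lambda(a_i,b_i)\ge nR-2\theta$ for every $\lambda$, and Lemma 3 applies. The claims about $D_\gamma$ follow from Lemma 2.

Finally, let $\gamma=1$. If $uv>0$, then at $\lambda=2v/(u+2v)$ both terms in the definition of $R$ equal $\ell(uv/(u+2v))\le\ell(\theta/3)$. If $uv=0$, both terms vanish at some $\lambda\in\{0,1\}$. For $u=v=\theta$, the inequality $\max\{|2\lambda-1|,1-\lambda\}\ge1/3$ gives the matching lower bound. □

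### 4.3 The Threshold

We next determine when the rate $R(\gamma)$ vanishes. We will use the identity
$$\ell(z)=z-\ln2+\ln(1+e^{-2z})\tag{7}$$
and two monotonicity properties.

**Lemma 4.** *The following hold on $(0,\infty)$.*

*(i) For $\kappa\in(0,1)$, the ratio $\ell(\kappa z)/\ell(z)$ is increasing and exceeds $\kappa^2$.*

*(ii) The function $K(z)=z^2/\ell(z)-z$ is nonincreasing and at least $\ln2$.*

*Proof.* (i) The function $\kappa\tanh(\kappa z)/\tanh z$ tends to $\kappa^2$ as $z\to0$. It is strictly increasing, because $z$ times its logarithmic derivative is
$$\frac{2\kappa z}{\sinh(2\kappa z)}-\frac{2z}{\sinh(2z)}>0.$$
The ratio $\ell(\kappa z)/\ell(z)$ is the average of this function over $[0,z]$ with weight $\tanh$, so it has both stated properties.

(ii) By (7), $K(z)\to\ln2$ as $z\to\infty$, so it suffices to show that $K'\le0$. With $\tau=\tanh z$, we have $z-\ell(z)=\ln(1+\tau)$ and
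$$\ell(z)^2K'(z)=z^2(1-\tau)-\ln^2(1+\tau).$$
We therefore need $F(\tau):=\ln(1+\tau)/\sqrt{1-\tau}-\operatorname{artanh}\tau\ge0$. We have $F(0)=0$ and
$$(1+\tau)(1-\tau)^{3/2}F'(\tau)=1-\tau+\tfrac12(1+\tau)\ln(1+\tau)-\sqrt{1-\tau}.$$
This is nonnegative, since $(1+\tau)\ln(1+\tau)\ge\tau$ and $\sqrt{1-\tau}\le1-\tau/2$. □

The function $\ell(z)/z$ increases strictly from $0$ to $1$. Hence there is a unique $\xi\in(0,1)$ with $\ell(\xi\theta)=\xi(1-\xi)\ell(\theta)$, and for $\gamma\in[0,1]$,
$$\gamma\le\xi\iff\ell(\gamma\theta)\le\gamma c\,\ell(\theta).\tag{8}$$

**Theorem 4.** *We have $R(\gamma)=0$ if and only if $\gamma\le\xi$. Consequently, for a ranking:*

*(a) Every $\boldsymbol p\in\mathcal P$ satisfies*
$$\operatorname{err}(f_\xi,\boldsymbol p)\le\operatorname{opt}(\boldsymbol p)^\xi\cdot\exp\Bigl(O\bigl(\log^2n+\log n\sqrt{\ln(1/\operatorname{opt}(\boldsymbol p))}\bigr)\Bigr).$$

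*(b) For each fixed $\gamma\in(\xi,1]$ and all large $n$, every randomized rule $f$ has a profile $\boldsymbol p\in\mathcal P$ with $\operatorname{err}(f,\boldsymbol p)\ge e^{\Omega(n)}\operatorname{opt}(\boldsymbol p)^\gamma$.*

*Proof.* Parts (a) and (b) follow from the first statement by Theorem 3 and Lemma 2. If $\gamma=0$, then $H_0$ vanishes identically, so $R(0)=0$.

Suppose that $0<\gamma\le\xi$, and fix $u,v\in[0,\theta]$. Choose
$$\lambda=\frac{\gamma(\ln2+v)}{\ln2+\gamma v}\in[\gamma,1),\qquad \beta=(1-\lambda)v.$$
This choice ensures that
$$\rho:=\lambda/\gamma=1+\beta/\ln2.\tag{9}$$

First we show that $H_\lambda(0,v)\le0$, that is,
$$\ell(\beta)\le c(1-\lambda)\ell(v).\tag{10}$$
This is trivial if $v=0$. Otherwise, write $\ell(z)=z^2/(z+K(z))$. Lemma 4(ii) and (9) give
$$\frac{\ell(\beta)}{(1-\lambda)\ell(v)}=\frac{\beta+(1-\lambda)K(v)}{\beta+K(\beta)}\le1-\frac{\lambda K(\beta)}{\beta+K(\beta)}\le1-\frac{\lambda\ln2}{\beta+\ln2}=c.$$

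Next we show that $H_\lambda(u,v)\le0$. If $\lambda u\le\beta$, then $\ell(\lambda u-\beta)\le\ell(\beta)$, and (10) suffices. Otherwise let $z=\lambda u-\beta>0$. It is enough to prove
$$\ell(z)\le\rho\,\ell(\gamma u)\le c\lambda\,\ell(u).$$
The second inequality holds because $\ell(\gamma u)/\ell(u)\le\ell(\gamma\theta)/\ell(\theta)\le\gamma c$, by Lemma 4(i) and (8). The first is immediate if $z\le\gamma u$, since $\rho\ge1$. If $z>\gamma u$, then (9) gives $z-\ln2=\rho(\gamma u-\ln2)$, and so by (7),
$$\ell(z)\le\rho(\gamma u-\ln2)+\ln(1+e^{-2\gamma u})\le\rho\,\ell(\gamma u).$$
Since $u$ and $v$ were arbitrary, $R(\gamma)=0$.

Now suppose that $\gamma>\xi$. By (8), $H_\gamma(\theta,0)>0$. The ratio $H_\lambda(\theta,0)/\lambda$ is continuous and increasing in $\lambda$, so there is $\lambda_0\in(0,\gamma)$ with $H_\lambda(\theta,0)>0$ on $[\lambda_0,1]$. By uniform continuity, we can fix $v>0$ so small that $H_\lambda(\theta,v)>0$ on $[\lambda_0,1]$. For $\lambda\le\lambda_0$, Lemma 4(i) gives
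$$H_\lambda(0,v)\ge(1-\lambda)(\gamma-\lambda)\ell(v)>0.$$
The continuous function $\max\{H_\lambda(\theta,v),H_\lambda(0,v)\}$ is thus positive on all of $[0,1]$, and $R(\gamma)>0$. □

We can describe $\xi$ at both extremes. Lemma 4(i) shows that $\xi<1/2$, and $\ell(z)\sim z^2/2$ at zero shows that $\xi\to1/2$ as $\epsilon\to1/2$. For the other limit, (7) turns the defining equation into
$$\xi^2\ell(\theta)=(1-\xi)\ln2+\xi\ln(1+e^{-2\theta})-\ln(1+e^{-2\xi\theta}).$$
The right side is at most $\ln 2$, so $\xi\to0$ as $\epsilon\to0$. Then $\ell(\xi\theta)/(\xi\theta)=(1-\xi)\ell(\theta)/\theta\to1$, which forces $\xi\theta\to\infty$. The right side therefore tends to $\ln2$, and
$$\xi\sim\sqrt{2/\log_2(1/\epsilon)}\qquad(\epsilon\to0).$$

## 5 Other Orders and Other Rules

### 5.1 Two Rankings

Halpern et al. [6, Section 6] propose aggregating two ranked strings with no comparisons between them. This arises when the experts who are worse than a coin are known and their judgments are flipped. We show that this problem is strictly harder than a single ranking, and as hard as any order of bounded width. Let
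$$R_2(\gamma)=\max\bigl\{0,\ \ell(\theta/2)-\tfrac c2\ell(\theta)\bigr\},\qquad \xi_2=1-\frac{2\ell(\theta/2)}{\ell(\theta)}.$$

**Theorem 5.** *For orders of width $o(n/\log^2n)$, we have $D_\gamma(f_\gamma)\le e^{nR_2(\gamma)+o(n)}$. For two incomparable rankings of $n/2$ experts each, $D^*_\gamma\ge e^{nR_2(\gamma)-O(\sqrt n)}$. Moreover, $R_2(\gamma)=0$ if and only if $\gamma\le\xi_2$, and $\xi_2<\xi$.*

*Proof.* With $z=\max\{u,v\}$, Lemma 4(i) gives
$$H_{1/2}(u,v)\le\ell(z/2)-\tfrac c2\ell(z)\le\ell(z)\Bigl(\frac{\ell(\theta/2)}{\ell(\theta)}-\frac c2\Bigr)\le R_2(\gamma).$$
The upper bound follows from Lemmas 2 and 3.

For the lower bound, let $\boldsymbol a$ equal $\theta$ on the first ranking and $0$ on the second, and let $\boldsymbol b$ do the opposite. The sum $\sum_iH_\lambda(a_i,b_i)$ is convex and symmetric about $\lambda=1/2$, so its minimum is $n(\ell(\theta/2)-\frac c2\ell(\theta))$. Now apply Lemmas 2 and 3 and $V^*\ge1$.

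The condition for $R_2(\gamma)=0$ is a rearrangement of its definition. Finally, $\xi<1/2$ and the monotonicity of $\ell(z)/z$ give
$$(1-\xi)\ell(\theta)=\ell(\xi\theta)/\xi<2\ell(\theta/2)=(1-\xi_2)\ell(\theta).\qquad\square$$

By (7), $\xi_2\sim2/\log_2(1/\epsilon)\sim\xi^2$ as $\epsilon\to0$. Losing the comparisons between two groups of experts thus asymptotically squares the attainable fraction.

### 5.2 Earlier Rules

Besides $f_{\rm dist}$, Halpern et al. derive two worst-case optimal rules for rankings. The rule $f_{\rm MLE\downarrow}$ is majority with a tie-breaking convention. The rule $f_{\rm MLE\uparrow}$ maximizes the likelihood jointly over the estimate and over $1\ge p_1\ge\dots\ge p_n\ge1/2$. All three fall short of the threshold $\xi$.

**Proposition 1.** *For a ranking, $D_\gamma(f_{\rm dist})$ and $D_\gamma(f_{\rm MLE\downarrow})$ are $e^{\Omega(n)}$ for every fixed $\gamma>0$, and $D_\gamma(f_{\rm MLE\uparrow})$ is $e^{\Omega(n)}$ for every fixed $\gamma>\xi_2$.*

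*Proof.* Fix a small $\alpha>0$. Give the first $k=\lfloor\alpha n\rfloor$ experts accuracy $1-\epsilon$ and the others accuracy $1/2$, so that $\operatorname{opt}(\boldsymbol p)\le e^{-k\ell(\theta)}$. Let $P$ be the law of $\boldsymbol x$ given $G=1$. Let $Q$ be the product law with means $\tanh u$ on the first $k$ coordinates and $-\tanh v$ on the rest, for constants $u,v>0$ chosen below.

Let $E$ be the event that every prefix sum is within $n^{2/3}$ of its mean under $Q$. Kolmogorov's inequality gives $Q(E)\to1$. The data processing inequality gives $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$. So a rule that returns $0$ on $E$ has error at least $e^{-\mathrm{KL}(Q\|P)-o(n)}$. It suffices to arrange this with
$$\lim_{n\to\infty}\mathrm{KL}(Q\|P)/n<\gamma\alpha\ell(\theta).\tag{11}$$
Write $I(z)=z\tanh z-\ell(z)$ for the divergence of a sign with mean $\pm\tanh z$ from a uniform sign. Note that $I(z)\sim z^2/2$ as $z\to0$.

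For the first two rules, take $u=\theta$ and $(1-\alpha)\tanh v=3\alpha$. On $E$, all prefix sums are at most $\alpha n+o(n)$, while the total is at most $-2\alpha n+o(n)$. Both rules therefore return $0$ for large $n$. The divergence is at most $nI(v)=O(\alpha^2n)$, so (11) holds for small $\alpha$.

The rule $f_{\rm MLE\uparrow}$ compares $\Lambda(\boldsymbol x)$ with $\Lambda(-\boldsymbol x)$, where $\Lambda(\boldsymbol x)$ is the supremum of $\langle\boldsymbol a,\boldsymbol x\rangle-\Phi(\boldsymbol a)$ over monotone $\boldsymbol a\ge0$. Fix $\eta>0$ with $\eta I(\theta/2)<(\gamma-\xi_2)\ell(\theta)$. Take $u=\theta/2$, and choose $v$ with $I(v)=(1+\eta)\alpha I(u)$.

By (7), capping $\boldsymbol a$ at $\ln n$ lowers the objective by at most $1/n$. For capped $\boldsymbol a$, summation by parts gives $|\langle\boldsymbol a,\boldsymbol x-\mathbb E_Q\boldsymbol x\rangle|\le n^{2/3}\ln n$ on $E$. Maximizing coordinate by coordinate, we obtain
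$$\Lambda(\boldsymbol x)\le\alpha nI(u)+o(n)\quad\text{on }E.$$
On the other hand, the choice $\boldsymbol a=(v,\dots,v)$ gives
$$\Lambda(-\boldsymbol x)\ge n\bigl(I(v)-2\alpha v\bigr)-o(n)\quad\text{on }E.$$
For small $\alpha$ we have $2v<\eta I(u)$, so the rule returns $0$ on $E$ for large $n$.

Each of the first $k$ coordinates contributes $\ell(\theta)-\ell(u)-u\tanh u=\xi_2\ell(\theta)-I(u)$ to the divergence, and each other coordinate contributes $I(v)$. The limit in (11) is thus at most $\alpha(\xi_2\ell(\theta)+\eta I(u))<\gamma\alpha\ell(\theta)$. □

## 6 Discussion

Distortion is defined one judgment profile at a time, yet minimizing it yields nearly optimal error probabilities once the benchmark is fixed. The rule $f_{\rm dist}$ corresponds to the benchmark $\operatorname{opt}(\boldsymbol p)$, against which every rule loses an exponential factor. The benchmark $\operatorname{opt}(\boldsymbol p)^\xi$ is the most demanding power for which this loss can be avoided.

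Unlike $f_{\rm dist}$, the rule $f_\xi$ uses the bound $\epsilon$. Some bound on the accuracies is needed for any positive fraction of the exponent, since $\xi\to0$ as $\epsilon\to0$.

Two questions remain open. We have not determined the best lower-order term in Theorem 4(a), which matters when $\ln(1/\operatorname{opt}(\boldsymbol p))=O(\log^2n)$. And while Theorem 1 covers every partial order, we do not know the optimal error rates for general orders of nearly linear width.
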